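# A Short Proof That Coherent Program Synthesis Is 2EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krogmeier, Mathur, Murali, Madhusudan and Viswanathan showed that grammar-restricted synthesis of coherent uninterpreted programs, over a fixed finite signature, is 2EXPTIME-complete. We give an elementary proof with the same bounds: time doubly exponential in the number of variables and linear in the grammar, including the construction of a tree automaton for all solutions. The upper bound uses no two-way automata or games. It includes a direct construction of the word automaton for coherent, correct executions, valid for functions of any fixed arity. The lower bound uses programs with neither loops nor function symbols.

## 1 Introduction

An uninterpreted program computes with function symbols whose meaning is left open, and it is correct if its assertions hold under every interpretation. Correctness is undecidable in general. Mathur, Madhusudan and Viswanathan [10] introduced the class of *coherent* programs in order to recover decidability. Roughly, a coherent program never recomputes a value that it has discarded, and never assumes an equality about a value from which a discarded value was computed.

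Krogmeier et al. [8] studied the corresponding synthesis problem: given a grammar of programs, find a member that is coherent and correct. Their main result [8, Theorems 6 and 7] is the following.

*Over a fixed finite signature, this problem is 2EXPTIME-complete. A tree automaton accepting all solutions can be built in time doubly exponential in the number of program variables and linear in the size of the grammar.*

Their proof has three parts. First, it imports from [10] an exponential-size word automaton for coherent, correct executions. Second, it simulates that automaton by a two-way alternating tree automaton, which is made one-way using memoryless strategies in games [16]. Third, it proves hardness with a grammar whose programs print Turing machine configurations in loops, check them through three-cell windows, and obtain an opponent's moves from uninterpreted functions.

The first part cannot simply be cited. Govind, Shoham and Gurfinkel [6] found that the construction of [10] fails for functions of more than one argument, and they re-established decidability of verification through a series of logical abstractions.

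We replace each of the three parts by a short argument.

- **Executions.** We run ordinary congruence closure. Coherence ensures that it merges only values held by variables, and none of its steps examines more than two facts together. It is therefore enough to remember which patterns of two facts occur. There are polynomially many patterns, so this gives the word automaton.
- **Programs.** We summarize a program by the relation it induces on the states of the word automaton. Summaries compose, so annotating the nonterminals of the grammar with them gives the tree automaton directly. Brütsch [3] used this idea for reactive Boolean programs.
- **Hardness.** A program simulates a machine move, checks the rest of the computation, and then undoes the move. Universal branching becomes sequential composition, and the grammar needs one kind of recursive production.

The only external theorem we use is $\mathsf{AEXPSPACE}=\mathsf{2EXPTIME}$ [4]. We do not revisit the other results of [8], such as those on transition systems and recursive programs.

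## 2 Examples

**Example 1 (adapted from [6]).** Consider the executions

$$
\begin{aligned}
&y_1:=f(x_1,w);\quad y_2:=f(x_2,w);\quad w:=x_1;\quad w':=x_1,\\
&y_1:=f(x_1,w);\quad y_2:=f(x_2,w');\quad w:=x_1;\quad w':=x_1.
\end{aligned}
$$

Extend each by $\mathbf{assume}(x_1=x_2);\ \mathbf{assume}(y_1\ne y_2);\ \mathbf{assert}(\bot)$. Both extensions are coherent, but only the first is correct.

After either of the displayed executions, $y_i$ is $f$ applied to $x_i$ and a discarded value. Taken one at a time, these facts do not distinguish the executions. Taken as a pair they do, because the pair shows whether the two discarded values are the same. We will see that pairs always suffice.

**Example 2.** Let $d$ be an uninitialized $\ell$-bit counter and $c$ a bit. After $c:=0$, the possible values of $(d,c)$ form the graph of the zero function on $2^\ell$ points. Think of this graph as a tape with the head at position $0$. The statement "if $d=0$ then $c:=1$" writes under the head, and decrementing $d$ moves the head to the right. Each run follows only one cell, but a correct program must work in all runs. The lower bound rests on this encoding.

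## 3 Preliminaries

The definitions are those of [8], in slightly different notation.

**Syntax.** Fix a finite signature $\mathcal F$ of function symbols, and let $r\ge1$ bound their arities. As in [8], relations are modeled by functions. Let $V$ be a set of $n$ variables. The alphabet $\Pi$ consists of the letters

$$
x:=y,\qquad x:=f(\bar z),\qquad \mathbf{assume}(g),\qquad \mathbf{assert}(\bot),
$$

where a guard $g$ is $x=y$ or $x\ne y$. Programs, which we identify with their syntax trees, are given by

$$
p::=\mathbf{skip}\mid a\mid p;p\mid \mathbf{if}\ g\ \mathbf{then}\ p\ \mathbf{else}\ p\mid \mathbf{while}\ g\ p\qquad(a\in\Pi).
$$

**Program Executions.** An *execution* is a word over $\Pi$. The complete executions of a program are defined by $\mathsf{Exec}(\mathbf{skip})=\{\varepsilon\}$, $\mathsf{Exec}(a)=\{a\}$, and

$$
\begin{aligned}
\mathsf{Exec}(p;p')&=\mathsf{Exec}(p)\,\mathsf{Exec}(p'),\\
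\mathsf{Exec}(\mathbf{if}\ g\ \mathbf{then}\ p\ \mathbf{else}\ p')&=\mathbf{assume}(g)\,\mathsf{Exec}(p)\ \cup\ \mathbf{assume}(\neg g)\,\mathsf{Exec}(p'),\\
\mathsf{Exec}(\mathbf{while}\ g\ p)&=\big(\mathbf{assume}(g)\,\mathsf{Exec}(p)\big)^*\,\mathbf{assume}(\neg g).
\end{aligned}\tag{1}
$$

**Semantics.** Each variable $x$ starts with its own constant $\hat x$. Performing the assignments of an execution $\pi$ symbolically leaves a ground term $t_\pi(x)$ in $x$. The set $T(\pi)$ of *computed* terms consists of all $t_\rho(x)$ with $x\in V$ and $\rho$ a prefix of $\pi$. It is closed under subterms. Each **assume** letter states an equality or disequality between the terms stored in its variables at that point.

A *data model* interprets $\mathcal F$ and the constants $\hat x$. An execution is *feasible* if some data model satisfies all its assumptions. It is *correct* if it has no prefix $\rho\cdot\mathbf{assert}(\bot)$ with $\rho$ feasible.

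Let $\cong_\pi$ be the congruence on ground terms generated by the equalities assumed in $\pi$. The quotient by $\cong_\pi$ is itself a data model. Hence $\cong_\pi$ is exactly entailed equality, and $\pi$ is infeasible iff the two sides of some assumed disequality are $\cong_\pi$-equivalent.

**Coherence.** A term is *dropped* after $\pi$ if it is $\cong_\pi$-equivalent to a computed term but to no $t_\pi(x)$. A term $s$ is a *superterm of $t$ modulo $\pi$* if some $s'\cong_\pi s$ has a subterm $t'\cong_\pi t$, possibly $s'$ itself. An execution is *coherent* [10] if it meets two conditions.

- *Memoizing.* For each prefix $\rho\cdot(x:=f(\bar z))$, the term $f(t_\rho(\bar z))$ is not dropped after $\rho$.
- *Early assumes.* For each prefix $\rho\cdot\mathbf{assume}(x=y)$, no term of $T(\rho)$ that is a superterm of $t_\rho(x)$ or $t_\rho(y)$ modulo $\rho$ is dropped after $\rho$.

Call an execution *good* if it is coherent and correct. Prefixes of good executions are good. A program $p$ is coherent and correct, or *good*, if every word of $\mathsf{Exec}(p)$ is good. Coherence is thus required of infeasible executions too.

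### 3.1 The Program Synthesis Problem

An *input grammar* $\mathcal G$ has a start symbol $S$ and finitely many productions $N\to\sigma(N_1,\dots,N_k)$. Here $N,N_1,\dots,N_k$ are nonterminals and $\sigma$ is a program constructor: **skip** or a letter ($k=0$), a loop with a given guard ($k=1$), or sequencing or a conditional with a given guard ($k=2$).

**Definition 1.** The *coherent synthesis problem* is to decide whether a given input grammar derives a good program, and to produce one if it does.

Hardness refers to the decision question. Time is measured on a random-access machine, and an output tree may share identical subtrees.

## 4 Synthesis of Coherent Uninterpreted Programs

Section 4.1 recognizes good executions by congruence closure, using unbounded memory. Section 4.2 shows that the same procedure runs in finite memory. Section 4.3 derives the synthesis algorithm, and Section 4.4 proves the lower bound.

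### 4.1 Coherent Executions and Congruence Closure

We begin with the standard fact behind congruence closure [12, 15].

**Lemma 1.** *Let $T$ be a set of ground terms closed under subterms, and let $\cong$ be the congruence generated by $A\subseteq T\times T$.*

*(a) Let $\sim$ be an equivalence on $T$ that contains $A$. Suppose that $f(\bar s)\sim f(\bar t)$ whenever both terms lie in $T$ and $s_i\sim t_i$ for all $i$. Then $s\cong t$ implies $s\sim t$ for all $s,t\in T$.*

*(b) If $f(\bar s)$ is $\cong$-equivalent to a member of $T$, then $T$ contains a term $f(\bar t)$ with $t_i\cong s_i$ for all $i$.*

*Proof.* (a) Define a model on $(T/{\sim})\cup\{*\}$, treating constants as nullary functions. For each $f(\bar t)\in T$, let $f$ send the classes of $\bar t$ to the class of $f(\bar t)$. This is well defined by hypothesis. Send all other tuples to $*$. Each term of $T$ evaluates to its own class, so the model satisfies $A$. Therefore $\cong$-equivalent terms have equal values, which proves (a).

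(b) Use this model with $\sim$ the restriction of $\cong$ to $T$. It suffices to prove the conclusion for every term $f(\bar s)$ whose value is not $*$, and we do so by induction on the term. By the definition of the model, there is $f(\bar t)\in T$ such that each $s_i$ has the value of $t_i$. By induction, $s_i\cong t_i'$ for some $t_i'\in T$. Then $t_i'$ and $t_i$ have the same value, so $s_i\cong t_i'\cong t_i$. ∎

**Diagrams.** A *diagram* $D=(v,E)$ consists of a map $v$ from variables to *nodes* and a finite set $E$ of *facts*. A fact is a formal expression

$$
f(u_1,\dots,u_k)\mapsto u\qquad\text{or}\qquad u\mathbin{\#}u'
$$

over nodes, with $f\in\mathcal F$. We identify diagrams that differ by a renaming of nodes, and ignore nodes occurring in neither $v$ nor $E$.

A node is *live* if it is $v(x)$ for some $x$, and *dead* otherwise. A fact $f(\bar u)\mapsto u$ gives an *edge* from each $u_i$ to its *result* $u$. A *clash* is a pair of facts $f(\bar u)\mapsto u$ and $f(\bar u)\mapsto u'$ with different results.

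The diagram $D(\pi)$ of an execution has as nodes the $\cong_\pi$-classes $[t]$ of computed terms, with $v(x)=[t_\pi(x)]$. Its facts are $f([t_1],\dots,[t_k])\mapsto[f(\bar t)]$ for each computed term $f(\bar t)$, and $[s]\mathbin{\#}[t]$ for each assumed disequality $s\ne t$. It has no clash, and a computed term is dropped iff its node is dead.

**Lemma 2.** *For every execution $\pi$, the following hold in $D(\pi)$.*

*(a) The execution $\pi$ is infeasible iff there is a fact $u\mathbin{\#}u$.*

*(b) The term $f(t_\pi(\bar z))$ is equivalent to a computed term iff there is a fact $f(v(\bar z))\mapsto u$. In that case its class is $u$.*

*(c) For computed terms $s$ and $t$, $s$ is a superterm of $t$ modulo $\pi$ iff there is a path, possibly empty, from $[t]$ to $[s]$.*

*Proof.* Part (a) was noted in Section 3, and (b) follows from Lemma 1(b).

For (c), suppose $s'\cong_\pi s$ has a subterm $t'\cong_\pi t$. Apply Lemma 1(b) repeatedly, going from the root of $s'$ down to $t'$. Each subterm we enter is equivalent to a computed term, and its class has an edge to the class of its parent. This gives the path.

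Conversely, an edge from $u$ to $u'$ comes from a member of $u'$ with an argument in $u$. Replacing that argument by any other member of $u$ gives another member of $u'$. So every class on a path from $[t]$ has a member that contains $t$. ∎

**Updating a Diagram.** We use four *edits*, each specified in terms of variables.

- $\mathsf{copy}(x,y)$ sets $v(x)$ to $v(y)$.
- $\mathsf{new}(x,f,\bar z)$ adds $f(v(\bar z))\mapsto u$ for a fresh node $u$, and then sets $v(x)$ to $u$.
- $\mathsf{separate}(x,y)$ adds $v(x)\mathbin{\#}v(y)$.
- $\mathsf{merge}(x,y)$ identifies the nodes $v(x)$ and $v(y)$ throughout the diagram.

The procedure $\mathsf{Step}_a$ handles a letter $a$ as follows. Any choice of variables is resolved by a fixed order on $V$.

| Letter $a$ | Action |
|---|---|
| $x:=y$ | Do $\mathsf{copy}(x,y)$. |
| $\mathbf{assume}(x\ne y)$ | Do $\mathsf{separate}(x,y)$. |
| $\mathbf{assert}(\bot)$ | Reject unless there is a fact $u\mathbin{\#}u$. |
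| $x:=f(\bar z)$ | Look for a fact $f(v(\bar z))\mapsto u$. If there is none, do $\mathsf{new}(x,f,\bar z)$. If $u=v(y)$ for some $y$, do $\mathsf{copy}(x,y)$. If $u$ is dead, reject. |
| $\mathbf{assume}(x=y)$ | Reject if a dead node is reachable from $v(x)$ or $v(y)$. Otherwise do $\mathsf{merge}(x,y)$. Then, while some clash has live results $v(x')$ and $v(y')$, do $\mathsf{merge}(x',y')$. |

**Lemma 3.** *Let $\pi$ be good. On input $D(\pi)$, the procedure $\mathsf{Step}_a$ returns $D(\pi a)$ if $\pi a$ is good, and rejects otherwise. It makes at most $n$ edits.*

*Proof.* By Lemma 2, the three rejection tests detect exactly the failures of correctness, memoizing and early assumes at the letter $a$. In the first four rows, the result is $D(\pi a)$ by the definition of that diagram and Lemma 2(b).

Suppose $a=\mathbf{assume}(x=y)$ is not rejected. Let $U$ be the set of nodes of $D(\pi)$ reachable from $v(x)$ or $v(y)$. All of them are live. At each stage, the current diagram is a quotient of $D(\pi)$. We claim that *only nodes of $U$ have been identified with other nodes, and terms in identified nodes are $\cong_{\pi a}$-equivalent.*

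The claim holds after the first merge. Any clash in the current diagram is the image of two facts $f(\bar u)\mapsto u$ and $f(\bar u')\mapsto u'$ of $D(\pi)$ with $u\ne u'$. Since $D(\pi)$ has no clash, $u_i\ne u_i'$ for some $i$. These two nodes have been identified, so they lie in $U$, and therefore so do $u$ and $u'$. Moreover, the terms in $u$ and $u'$ are $\cong_{\pi a}$-equivalent, because the corresponding arguments are. Thus *every* clash has live results, and merging them preserves the claim.

Each round of the loop reduces the number of live nodes. The loop therefore stops after fewer than $n$ rounds, leaving no clash at all. At that point, lying in the same node is an equivalence on $T(\pi a)=T(\pi)$ that satisfies the hypothesis of Lemma 1(a) for the equalities assumed in $\pi a$. By that lemma and the claim, it is the restriction of $\cong_{\pi a}$. So the result is $D(\pi a)$. ∎

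### 4.2 Word Automaton for Good Executions

A *view* of a diagram $D=(v,E)$ is a diagram $(v,E')$ with $E'\subseteq E$ and $|E'|\le2$. The *profile* $P(D)$ is the set of views of $D$, each taken up to renaming separately. A live node can be recognized across views by a variable that holds it, whereas a dead node cannot.

The procedure $\mathsf{Step}_a$ can be run on $P(D)$ in place of $D$, for two reasons.

*Its tests can be read from the profile.* Looking up a fact needs one fact, and finding a clash needs two. In either case, the view shows which variables, if any, hold the nodes involved. For the reachability test, a shortest path to a dead node visits only live nodes before its end. So it suffices to know the edges between live nodes, and which live nodes have an edge to a dead node. Each such edge is witnessed by one fact.

*Its edits can be made one view at a time.* For each edit $e$,

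$$
P(e(D))=\bigcup_{W\in P(D)}P(e(W)).\tag{2}
$$

Indeed, $e$ updates $v$ without regard to $E$, rewrites each fact separately, and adds at most one fact, which does not depend on $E$. Hence every view of $e(W)$ is a view of $e(D)$. Conversely, a set of at most two facts of $e(D)$ is contained in $e(W)$, where $W$ consists of one preimage of each of those facts other than the added one.

**Lemma 4.** *In time $2^{\mathrm{poly}(n)}$ one can construct a deterministic automaton $(Q,q_0,\delta)$ over $\Pi$, with $|Q|\le2^{\mathrm{poly}(n)}$ and a state $q_{\mathsf{rej}}$, such that $\pi$ is good iff $\delta(q_0,\pi)\ne q_{\mathsf{rej}}$.*

*Proof.* The states are profiles and an absorbing state $q_{\mathsf{rej}}$. Let $q_0=P(D(\varepsilon))$. On the letter $a$, run $\mathsf{Step}_a$ on the current profile, moving to $q_{\mathsf{rej}}$ if it rejects. By Lemma 3 and induction, the state after $\pi$ is $P(D(\pi))$ if $\pi$ is good, and $q_{\mathsf{rej}}$ otherwise.

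To count profiles, name each live node by the least variable holding it. A view has at most $2r+2$ dead nodes. Name them from $\{1,\dots,2r+2\}$, choosing the naming that makes the view lexicographically least. Over these names there are at most

$$
m=(|\mathcal F|+1)(n+2r+2)^{r+1}
$$

facts, and so at most $(m+1)^2$ views with a given $v$. There are thus at most $n^n2^{(m+1)^2}=2^{\mathrm{poly}(n)}$ profiles, each of polynomial size. There are polynomially many letters, and by (2) each transition takes polynomial time to compute. A search from $q_0$ builds the automaton. ∎

*Remark.* The signature must be fixed for a bound in terms of $n$ alone, both here and for the word automaton used in [8]. Given unary symbols $f_1,\dots,f_k$, execute $y:=f_i(x);\ y:=x$ for each $i$ in a set $I$. Appending $y:=f_j(x)$ preserves coherence iff $j\notin I$, so two variables already require $2^k$ states.

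### 4.3 Synthesis Procedure

For $L\subseteq\Pi^*$, define

$$
R(L)=\{(q,\delta(q,\pi))\mid q\in Q,\ \pi\in L\},
$$

and call $R_p=R(\mathsf{Exec}(p))$ the *summary* of the program $p$. By Lemma 4, $p$ is good iff $(q_0,q_{\mathsf{rej}})\notin R_p$.

The map $R$ takes union, concatenation and star of languages to union, composition and reflexive transitive closure of relations. Applying it to (1) gives, for each constructor $\sigma$, an operation $\hat\sigma$ on relations such that

$$
R_{\sigma(p_1,\dots,p_k)}=\hat\sigma(R_{p_1},\dots,R_{p_k}).
$$

For instance, a loop with guard $g$ has $\hat\sigma(X)=(R_{\mathbf{assume}(g)}\,X)^*\,R_{\mathbf{assume}(\neg g)}$, with composition written from left to right. Each $\hat\sigma$ is computable in time polynomial in $|Q|$.

Define a bottom-up tree automaton $\mathcal A$ whose states are the pairs $(N,X)$ of a nonterminal and a relation on $Q$. For each production $N\to\sigma(N_1,\dots,N_k)$ and all relations $X_1,\dots,X_k$, it has the transition

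$$
\sigma\big((N_1,X_1),\dots,(N_k,X_k)\big)\ \longrightarrow\ \big(N,\hat\sigma(X_1,\dots,X_k)\big).
$$

Its accepting states are the pairs $(S,X)$ with $(q_0,q_{\mathsf{rej}})\notin X$. Reversing the arrows gives a top-down automaton, which is the form used in [8].

**Theorem 1.** *For every fixed finite signature, the coherent synthesis problem is solvable in time $2^{2^{\mathrm{poly}(|V|)}}\cdot|\mathcal G|$. Within this time one can also construct a tree automaton accepting exactly the coherent, correct programs derived by $\mathcal G$.*

*Proof.* By induction on $p$, the automaton $\mathcal A$ can reach $(N,X)$ on $p$ iff $N$ derives $p$ and $X=R_p$. So it accepts exactly the good programs of $\mathcal G$. Since $k\le2$, each production contributes at most $2^{2|Q|^2}$ transitions. With Lemma 4, this gives the time bound for constructing $\mathcal A$.

Emptiness is tested by the usual marking algorithm [5]: mark the target of a transition once all its sources are marked. Keeping a count of unmarked sources for each transition makes this linear in the size of $\mathcal A$. If an accepting state is marked, the transitions that first marked each state describe a good program, with shared subtrees. ∎

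### 4.4 Matching Lower Bound

**Machines.** We use alternating machines with a circular tape of $2^\ell$ bits. A tape is a map $\tau:\mathbb Z_{2^\ell}\to\{0,1\}$ indexed by offset from the head, so $\tau(0)$ is the scanned bit. A configuration $(q,\tau)$ consists of a control state and a tape. A *move* $(b,h,q')$ writes the bit $b$, shifts the head by $h=\pm1$ and enters $q'$. The new tape $\tau'$ satisfies $\tau'(-h)=b$ and $\tau'(i-h)=\tau(i)$ for $i\ne0$.

A machine $M$ has an initial state $q_{\mathsf{in}}$ and finitely many *rules* $(q,a;\mu_1,\dots,\mu_k)$, where $a$ is a bit, $k\ge0$ and the $\mu_j$ are moves. Acceptance is defined inductively: $(q,\tau)$ is *accepting* if, for some rule $(q,\tau(0);\mu_1,\dots,\mu_k)$, every $\mu_j$ leads to an accepting configuration.

Given $M$, and $\ell$ in unary, it is 2EXPTIME-hard to decide whether $q_{\mathsf{in}}$ with the zero tape is accepting. Indeed, every language in 2EXPTIME is accepted by a one-tape alternating Turing machine in space $2^{\mathrm{poly}}$ [4]. Encode its symbols in binary with the blank as zeros, let the finite control first write the input, and choose $\ell$ so that the head never wraps around. For each scanned bit, give an existential state one rule per move, a universal state one rule listing all its moves, an accepting state a rule with $k=0$, and a rejecting state no rule.

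**The Grammar.** The variables are $\kappa_0,\kappa_1,c,d_1,\dots,d_\ell$. The first two are assumed distinct and are never assigned. We read a variable as the bit $0$ if it equals $\kappa_0$, and as $1$ otherwise. Accordingly, $x=0$ abbreviates $x=\kappa_0$, and $x:=b$ abbreviates $x:=\kappa_b$. The bits $d_j$ represent a number $d\in\mathbb Z_{2^\ell}$, least significant bit first.

Let $\mathsf{At}(p)$ be $p$ nested inside the $\ell$ tests $d_j=0$, with **skip** in every else branch. It runs $p$ exactly when $d=0$. Define

$$
\begin{aligned}
\mathsf{Write}_b&=\mathsf{At}(c:=b),\\
\mathsf{Read}_0&=\mathsf{At}(\mathbf{if}\ c=0\ \mathbf{then}\ \mathbf{skip}\ \mathbf{else}\ \mathbf{assert}(\bot)),\\
\mathsf{Read}_1&=\mathsf{At}(\mathbf{if}\ c=0\ \mathbf{then}\ \mathbf{assert}(\bot)\ \mathbf{else}\ \mathbf{skip}).
\end{aligned}
$$

The programs $\mathsf{Add}_{+1}=I_1$ and $\mathsf{Add}_{-1}=J_1$ increment and decrement $d$ modulo $2^\ell$, where $I_{\ell+1}=J_{\ell+1}=\mathbf{skip}$ and

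$$
\begin{aligned}
I_j&=\mathbf{if}\ d_j=0\ \mathbf{then}\ d_j:=1\ \mathbf{else}\ (d_j:=0;\ I_{j+1}),\\
J_j&=\mathbf{if}\ d_j=0\ \mathbf{then}\ (d_j:=1;\ J_{j+1})\ \mathbf{else}\ d_j:=0.
\end{aligned}
$$

The grammar has a nonterminal $N_q$ for each control state, and the start production

$$
S\to\mathbf{assume}(\kappa_0\ne\kappa_1);\ c:=0;\ N_{q_{\mathsf{in}}}.
$$

For each rule $(q,a;\mu_1,\dots,\mu_k)$ with $\mu_j=(b_j,h_j,q_j)$, it has the production

$$
N_q\to\mathsf{Read}_a;\ B_1;\ \dots;\ B_k,\qquad
B_j=\underbrace{\mathsf{Write}_{b_j};\ \mathsf{Add}_{-h_j}}_{\text{make the move}};\ N_{q_j};\ \underbrace{\mathsf{Add}_{h_j};\ \mathsf{Write}_a}_{\text{undo it}}.\tag{3}
$$

Naming the subprograms of the right-hand sides by fresh nonterminals gives an input grammar in polynomial time.

**Correctness.** When $\kappa_0\ne\kappa_1$, a program derived from $N_q$ acts deterministically on the pair $(d,c)$. It either *fails*, by reaching $\mathbf{assert}(\bot)$, or ends with some pair. Say that it *passes* the tape $\tau$ if it fails from none of the pairs $(i,\tau(i))$.

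**Lemma 5.** *The configuration $(q,\tau)$ is accepting iff $N_q$ derives a program that passes $\tau$.*

*Proof.* Let $p$ be derived using (3), with $p_j$ in place of $N_{q_j}$.

We first show, by induction on the derivation, that *a run of $p$ that does not fail restores its initial pair*. After $\mathsf{Read}_a$, either $d\ne0$ or $c=a$. In each block, $p_j$ restores its pair by induction, so the two additions cancel. If the block starts with $d\ne0$, neither of its two writes has any effect. If it starts with $d=0$, the last write returns $c$ to $a$. So every block restores the pair.

Now $\mathsf{Read}_a$ passes $\tau$ iff $\tau(0)=a$. Unless the run has already failed, each block starts from the initial pair. Also, $\mathsf{Write}_{b_j};\mathsf{Add}_{-h_j}$ maps the graph of $\tau$ onto the graph of the tape $\tau_j$ produced by $\mu_j$. Therefore

$$
p\text{ passes }\tau\iff\tau(0)=a\ \text{ and }\ p_j\text{ passes }\tau_j\text{ for every }j.
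$$

The programs $p_j$ are derived independently of one another, so this is the recursion that defines acceptance. The forward implication of the lemma follows by induction on acceptance, and the converse by induction on the derivation. ∎

**Theorem 2.** *The coherent synthesis problem is 2EXPTIME-hard, even for grammars that use no loops and no function symbols.*

*Proof.* Every program derived from $S$ is coherent. Memoizing is vacuous, and early assumes follows from Lemma 2(c), because the diagrams have no edges.

Let $p$ be the part of such a program derived from $N_{q_{\mathsf{in}}}$. A data model satisfying the initial assumption starts $p$ at a pair $(i,0)$, and every $i$ arises from some model. So the program is correct iff $p$ passes the zero tape. By Lemma 5, the grammar derives a good program iff $M$ accepts from the zero tape. ∎

## 5 Related Work

The synthesis problem and its complexity classification are due to Krogmeier et al. [8]. Coherence, and the idea of recognizing executions by a finite-memory form of congruence closure, are due to Mathur et al. [10]. Mathur, Mestel and Viswanathan [11] later extended coherence to regular sets of existential formulae.

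The closest work to Sections 4.1 and 4.2 is that of Govind et al. [6]. They observed that facts with discarded arguments must be retained. Their abstraction names such arguments by fresh constants shared among all retained facts, and they prove that it induces a bisimulation. Their proof also uses early assumes to confine new equalities to values held by variables. We record sharing only within pairs of facts, which reduces exactness to identity (2) and the size bound to a count of views. We are not aware of an earlier proof of Lemma 4 for arbitrary fixed arity. Conditional equalities between pairs of applications also appear in the cover algorithm of Gulwani and Musuvathi [7]. We borrow the word "view" from Abdulla, Haziza and Holík [1], who abstract configurations of parameterized systems by their bounded-size parts.

The two-way automata in [8] follow Madhusudan's approach to reactive programs [9]. Brütsch [3] replaced them, in that setting, by bottom-up automata that compute relational summaries. Section 4.3 applies his method to a safety property, and we claim no novelty for the method.

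Checking an exponentially long tape at one hidden position is a technique from games of incomplete information [13], and [8] uses it too. Our encoding is closest to Rintanen's watched cell in planning under partial observability [14]. Undoing a step to restore the workspace is familiar from reversible computation [2]. Here it lets one deterministic run visit every universal branch, so no function symbol is needed to supply an opponent's choices.

## 6 Conclusions

Over a fixed finite signature, the two exponentials in coherent synthesis have simple sources. An execution is summarized by a subset of polynomially many views, and a program by a relation on those subsets. The matching lower bound comes from the grammar and the unknown initial values alone, since it holds without loops or functions.
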